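# Escaping Blockwise Optimal Solutions of the Augmented Lagrangian in Block-Structured Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method for block-structured integer programs minimizes its subproblem one block at a time. It can therefore stop far from the global minimum that its convergence theory assumes. We ask how deep these traps are and how quickly they can be left. Suppose that changes of single blocks move the residual by at most $\Delta$ within a $d$-dimensional space, and let $\rho$ be the penalty parameter. We show that every trap has depth at most $\frac58(d+1)\rho\Delta^2$, which is sharp up to a constant. If block minimization is replaced by sampling at any inverse temperature $\beta$, the relaxation time is at most $\exp(O(d\log 2d+\beta\rho d\Delta^2))$ updates per block. The exponent is sharp up to a constant at low temperature. Neither bound depends on the number of blocks, their sizes, the costs or the multipliers. Consequently, single-block updates solve $n$-fold integer programs with bounded data in randomized polynomial time. We also obtain a spectral gap of optimal order for Ising models with a negative interaction of bounded rank.

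**Index Terms:** Integer programming, augmented Lagrangian method, block coordinate descent, energy barrier, spectral gap

## 1 Introduction

Our subject is the integer program
$$\min\ c^\top x\quad\text{s.t.}\quad Ax\le b,\qquad x_j\in\mathcal X_j,\ \ j=1,\dots,p,\tag{1}$$
where $A=(A_1\ \cdots\ A_p)$ has $m$ rows and each $\mathcal X_j$ is a set of 0-1 vectors. We assume that (1) is feasible and write $\mathcal X=\prod_j\mathcal X_j$. Wang, Zhang, Pu, Gao and Wen [1] approach (1) through the augmented Lagrangian (AL) function
$$L(x,\lambda,\rho)=c^\top x+\lambda^\top(Ax-b)+\frac\rho2\|(Ax-b)_+\|^2.\tag{2}$$
Their method alternates subgradient steps in $(\lambda,\rho)$ with block coordinate descent (BCD) in $x$. BCD reaches a *blockwise optimal* solution, which no change of one block improves. Their outer convergence theorem, however, assumes a global minimizer of $L$.

The two can be far apart. Take $p$ scalar blocks, $p$ even, and impose $\sum_jx_j=p/2$ by two inequalities. Let $\lambda=0$, give half of the variables cost $\rho/3$, and give the rest cost $0$. Selecting the expensive half is blockwise optimal and misses the minimum by $\rho p/6$.

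The error of a trap thus grows with $p$. *Does the difficulty of leaving it by single-block moves also grow with $p$?* We show that it does not. It is controlled by the *block moves* $A_j(x_j-y_j)$, $x_j,y_j\in\mathcal X_j$, through two numbers: the dimension $d\le m$ of their span and their largest Euclidean norm $\Delta$.

### 1.1 Related Work

Exact AL duality for integer programs was established in [2]. The method of [3] solves an $\ell_1$ AL subproblem globally, but it accumulates nonconvex cuts in a master problem. Blockwise optimal solutions are studied in [4]. Algorithms for $n$-fold programs avoid traps by changing up to $(2m\Delta+1)^m$ blocks at once, and they need integral data [5].

A standard way to leave traps one block at a time is to sample from the distribution proportional to $e^{-\beta L}$. For scalar blocks and equality constraints, this is an Ising model with a negative semidefinite interaction of rank $d$. Its eigenvalues can have order $\beta\rho\Delta^2p$. The known results cover the following cases.

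- The spectral criteria of [8], [9] require a spectral quantity to stay below a fixed threshold.
- The sampler of [10] takes time exponential in the total size of the negative eigenvalues, which can be linear in $p$.
- The single constraint with all coefficients equal to one is treated in [11], [12] by means of log-concave polynomials.
- Morris and Sinclair [14] sample uniformly under a fixed number of hard knapsack constraints. The degree of their polynomial bound depends on that number.

The closest result is due to Mikulincer and Sohn [13]. In our notation, they treat $d=1$ with arbitrary coefficients and costs, provided $\beta\rho\Delta^2\le p^{-\varepsilon}$. In that range they prove more than we do: a modified log-Sobolev inequality that also allows a small additional interaction. Optimization needs the opposite range, in which $\beta\rho\Delta^2$ is large.

Our proofs use several existing ideas. Rounding a point with few fractional coordinates goes back to Shapley, Folkman and Starr [6]. Exchanging coordinates between two samples is familiar from canonical paths [16]. Sampling through a perturbed optimization problem appears in [17], [18]. Our rounding rule is a clipped variant of the self-balancing walk [19], and our last step is the local-to-global argument of [15].

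### 1.2 Contributions

(i) We prove that any two points of $\mathcal X$ are joined by single-block moves along which $L$ exceeds the larger endpoint value by at most $\frac58(d+1)\rho\Delta^2$. A rise of $d\rho\Delta^2/16$ can be necessary, even for the set packing constraints emphasized in [1].

(ii) We prove that random single-block sampling has spectral gap at least $1/(Kp)$, where
$$K=\exp\big(Cd(\log 2d+\beta\rho\Delta^2)\big)\tag{3}$$
and $C$ is an absolute constant. This holds for every rank and temperature and for arbitrary real data. The order $1/p$ is optimal, and the term $\beta\rho d\Delta^2$ is necessary.

(iii) For bounded integral data, we deduce that a sampled form of BCD minimizes $L$ globally, and solves (1), in polynomially many sweeps.

The bounds are informative when there are many blocks and few linking constraints. They do not explain the timetabling experiments of [1], which have very many linking constraints.

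### 1.3 Notation and Organization

We fix $\lambda$ and $\rho>0$, write $L(x)$ for (2), and assume $d\ge1$. A function is *$\kappa$-smooth* if its gradient is $\kappa$-Lipschitz. A nonnegative $\kappa$-smooth function $h$ satisfies $\|\nabla h\|^2\le2\kappa h$, and hence
$$h(u+e)\le2h(u)+\kappa\|e\|^2.\tag{4}$$
We put $[p]=\{1,\dots,p\}$. The principal submatrix of $J$ on $B$ is $J_B$, with $\det J_\emptyset=1$.

Section 2 bounds the depth of traps. Section 3 describes the sampled method, and Section 4 analyzes it. Section 5 gives two applications.

## 2 The Depth of AL Traps

We use the notion of depth from simulated annealing [7].

**Definition 2.1.** A *path* is a sequence in $\mathcal X$ whose consecutive points differ in one block. The *depth* of $x$ is the least $H\ge0$ such that some path from $x$ to a global minimizer satisfies $L\le L(x)+H$ throughout.

We first connect points that differ in few coordinates.

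**Lemma 2.1.** *Let $h(z)=a^\top z+\phi(Mz)$, where $\phi$ is convex and $\kappa$-smooth and the columns of $M$ have norm at most $\gamma$. Suppose $z,z'\in\{0,1\}^p$ differ in $k\ge1$ coordinates. These coordinates can be flipped one at a time so that, throughout,*
$$h\le\max\{h(z),h(z')\}+(k-1)\kappa\gamma^2/2.$$

*Proof.* Let $w$ be the current point, with $l\ge2$ coordinates left. Flip one of them uniformly at random. The new point has mean $w+(z'-w)/l$, where $h$ is at most $\max\{h(w),h(z')\}$. Its image under $M$ has total variance at most $\gamma^2$. By smoothness, some flip gives $h\le\max\{h(w),h(z')\}+\kappa\gamma^2/2$. There are $k-1$ such steps. $\square$

**Theorem 2.1 (Depth).** *Any $x,y\in\mathcal X$ are joined by a path on which*
$$L\le\max\{L(x),L(y)\}+\tfrac58(d+1)\rho\Delta^2.$$
*In particular, every point has depth at most $\frac58(d+1)\rho\Delta^2$.*

*Proof.* For $z\in[0,1]^p$, let $h(z)$ be the value of (2) at the point with blocks $x_j+z_j(y_j-x_j)$. Then $h$ has the form in Lemma 2.1, with $\kappa=\rho$, $\gamma=\Delta$ and $\operatorname{rank}M\le d$. Consider the polytope
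$$\mathcal P=\{(z,\theta)\in[0,1]^{p+1}:\ Mz=\theta M\mathbf 1,\ \ a^\top z=\theta a^\top\mathbf 1\}.$$
On $\mathcal P$, convexity gives $h(z)=h(\theta\mathbf 1)\le\max\{L(x),L(y)\}$. The points $\mathbf 0$ and $\mathbf 1$ are vertices of $\mathcal P$, so a sequence of edges joins them. The equations have rank at most $d+1$. Hence each vertex has at most $d+1$ fractional coordinates, and each edge lies in a face of the cube of dimension at most $d+2$.

Round the $z$-part of a vertex independently and without bias. The expected increase of $h$ is at most $(d+1)\rho\Delta^2/8$. Fix a rounding within this bound for each vertex of the sequence. Consecutive roundings differ in at most $d+2$ coordinates, so Lemma 2.1 joins them with a further increase of at most $(d+1)\rho\Delta^2/2$. $\square$

**Example 2.1.** Take $p=d+1$ and $\mathcal X_j=\{(1,0),(0,1)\}$. For every ordered pair $i\ne j$, impose $s$ copies of $x_{i,1}+x_{j,2}\le1$. The block moves have Gram matrix $2s(pI-\mathbf 1\mathbf 1^\top)$, so they span $d$ dimensions and $\Delta^2=2sd$.

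Let $c=0$ and $\lambda=0$. If $k$ blocks equal $(1,0)$, then $L=\rho sk(p-k)/2$. Every path between the two minimizers therefore reaches the value
$$\tfrac12\rho s\lfloor p^2/4\rfloor>d\rho\Delta^2/16.$$
A small cost on the state $(1,0)$ turns one minimizer into a blockwise optimal solution of depth greater than $d\rho\Delta^2/16$.

## 3 A Sampled BCD Method

Theorem 2.1 shows that low paths exist, but a local method might be unable to find them. To search for them, we fix $\beta>0$ and replace each block minimization by a draw from a conditional distribution of
$$\pi(x)\propto e^{-\beta L(x)},\qquad x\in\mathcal X.$$

> **Algorithm 1: Sampled BCD**
>
> **Input:** $\lambda,\rho,\beta$ and a number of sweeps $T$.
>
> 1. Draw the blocks independently, with probabilities proportional to $\exp(-\beta(c_j+A_j^\top\lambda)^\top x_j)$.
> 2. Repeat $T$ times: for $j=1,\dots,p$, redraw $x_j$ from $\pi$ given the other blocks.
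>
> **Output:** the final point $x$.

As $\beta\to\infty$, the update becomes the classical BCD update. It also keeps the structure exploited in [1]. If $A_jx_j$ is a 0-1 vector for all $x_j\in\mathcal X_j$, then $L$ is affine on that block. If the block consists of the paths of an acyclic network, it can then be sampled by the shortest-path recursion with sums in place of minima.

Let $P_j$ denote conditional expectation under $\pi$ given all blocks except $j$, and define
$$\mathcal E(f)=\sum_{j=1}^p\mathbb E_\pi(f-P_jf)^2.$$
An inequality $\operatorname{Var}_\pi f\le K\mathcal E(f)$ says that updating a uniformly random block has spectral gap at least $1/(Kp)$. A test function of one block shows that this gap is at most $1/p$. The same inequality controls the cyclic order.

**Lemma 3.1.** *Suppose $\operatorname{Var}_\pi f\le K\mathcal E(f)$ for all $f$. If*
$$T\ge Kp^2\big(\beta\rho p^2\Delta^2+2\log(1/\varepsilon)\big),$$
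*then the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$.*

*Proof.* Let $1+h_0$ be the density, relative to $\pi$, at the start of a sweep. After $j$ updates it is $1+h_j$, where $h_j=P_jh_{j-1}$. Each $P_j$ is an orthogonal projection in $L^2(\pi)$, so
$$\|h_0-P_jh_0\|^2\le\|h_0-h_j\|^2\le p\sum_{i}\|h_{i-1}-h_i\|^2=p(\|h_0\|^2-\|h_p\|^2).$$
Summing over $j$ gives $\|h_p\|^2\le(1-\frac1{Kp^2})\|h_0\|^2$.

Since (1) is feasible, $\|(Ax-b)_+\|\le p\Delta$ on $\mathcal X$. The initial density is therefore at most $e^{\beta\rho p^2\Delta^2/2}$, and so is the initial value of $\|h_0\|^2$. The claim follows from the Cauchy–Schwarz inequality. $\square$

## 4 Convergence Analysis

Two independent samples from $\pi$ can exchange blocks without changing their total linear cost. In Section 4.3, this reduces the analysis to the following symmetric model, which has no costs.

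Let $V=(v_1\ \cdots\ v_p)\in\mathbb R^{d\times p}$ with $\|v_j\|^2\le\eta$, where $\eta\ge1$. Let $\psi$ be even, convex and $\frac18$-smooth, with $\psi(0)=0$. Define
$$\nu(\sigma)\propto e^{-\psi(V\sigma)},\qquad\sigma\in\{\pm1\}^p.$$
We write $\mathbb E_0$ and $\mathbb P_0$ for uniform signs, and $\sigma^i$ for $\sigma$ with coordinate $i$ flipped. The notation $\alpha\lesssim\alpha'$ means $\alpha\le e^{Cd(\log2d+\eta)}\alpha'$ for an absolute constant $C$.

Put $\Sigma=VV^\top$ and $D=\det(I+\Sigma)$, and let
$$\Lambda(\xi)=\sum_j\log\cosh(v_j^\top\xi),\qquad \Gamma(u)=\sup_\xi\big\{\xi^\top u-\Lambda(\xi)-\tfrac12\|\xi\|^2\big\},\qquad\Psi=\psi+\Gamma.$$
Since $0\preceq\nabla^2\Lambda\preceq\Sigma$, we have $(I+\Sigma)^{-1}\preceq\nabla^2\Gamma\preceq I$. The functions $\psi$, $\Gamma$ and $\Psi$ are even, convex and nonnegative, and vanish at $0$.

### 4.1 A randomly perturbed relaxation

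We compare $\nu$ with the solution of a continuous AL subproblem with random data:
$$\min_{z\in[-1,1]^p}\ g^\top z+\tfrac12\|Vz-\zeta\|^2+\tfrac\varepsilon2\|z\|^2.\tag{5}$$
Here $\zeta,g_1,\dots,g_p$ are independent. The density of $\zeta$ is proportional to $e^{-4\Psi}$, and each $g_j$ has the logistic density $\varrho(t)=1/(2\cosh^2t)$. Independence gives a variance inequality, and the logistic density makes the law of the solution explicit.

For $B\subseteq[p]$, let $\mu_B$ be the product distribution with $z_j$ uniform on $[-1,1]$ for $j\in B$ and uniform on $\{\pm1\}$ otherwise. With $J=V^\top V$ and $t=V^\top\zeta-Jz$, define
$$k_B(z,\zeta)=\prod_{j\in B}\frac1{\cosh^2t_j}\prod_{j\notin B}\frac{e^{z_jt_j}}{\cosh t_j},\qquad\bar k_B(z)=\int k_B(z,\zeta)e^{-4\Psi(\zeta)}\,d\zeta,$$
$$\omega(R)=\det J_R+\sum_{i\notin R}\det J_{R\cup i}.$$
Both $\det J_R$ and $\omega(R)$ vanish when $|R|>d$. Moreover,
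$$\sum_B\det J_B=D,\qquad\sum_R\omega(R)\le(d+1)D.\tag{6}$$

**Lemma 4.1.** *For every $\zeta$,*
$$\sum_B\det J_B\int k_B(z,\zeta)\,d\mu_B(z)=1.\tag{7}$$
*For every odd Lipschitz function $\hat F$ on $[-1,1]^p$,*
$$\sum_B\det J_B\int\hat F^2\,\bar k_B\,d\mu_B\le(d+2)^2\sum_{|B|\le d+1}\ \sum_{j\in B}\omega(B\setminus j)\int(\partial_j\hat F)^2\,\bar k_B\,d\mu_B.\tag{8}$$

*Proof.* Temporarily replace $J$ by $V^\top V+\varepsilon I$ in the definitions of $t$, $k_B$ and $\omega$. The solution $z(\zeta,g)$ of (5) is unique, Lipschitz and piecewise affine. Let $B$ be its set of fractional coordinates.

The optimality conditions are $g_j=t_j$ for $j\in B$ and $z_j(t_j-g_j)\ge0$ for $j\notin B$. Fix $\zeta$ and a face of the cube. The substitution of $z_B$ for $g_B$ has Jacobian $\det J_B$, and the condition for $j\notin B$ has probability $e^{z_jt_j}/(2\cosh t_j)$. So the law of $z$ given $\zeta$ is $\sum_B\det J_B\,k_B\,\mu_B$. This gives (7) for $\varepsilon>0$.

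Now let $Y=\hat F(z(\zeta,g))$. It is odd in $(\zeta,g)$ and so has mean zero. By the Efron–Stein inequality,
$$\mathbb EY^2\le\mathbb E\operatorname{Var}_\zeta Y+\sum_i\mathbb E\operatorname{Var}_{g_i}Y.$$
Let $w=(\partial_j\hat F(z))_{j\in B}$, and let $q$ be $J_B^{-1}w$ extended by zeros. Differentiating the optimality conditions gives, almost everywhere,
$$\partial_{g_i}Y=-q_i,\qquad\nabla_\zeta Y=Vq,\qquad\partial_{g_i}z_i=-\mathbf 1_{i\in B}(J_B^{-1})_{ii}.$$

*The terms in $g$.* Write $Y$, as a function of $g_i$, as an integral of its derivative against the indicators $\mathbf 1_{g_i>t}$. These have variance $\varrho(t)/2$. The Minkowski and Cauchy–Schwarz inequalities give
$$\operatorname{Var}_{g_i}Y\le\frac12\Big(\int|q_i|\sqrt\varrho\,dg_i\Big)^2\le\frac12\int_{\{i\in B\}}(J_B^{-1})_{ii}\,dg_i\int_{\{i\in B\}}\frac{q_i^2}{(J_B^{-1})_{ii}}\,\varrho\,dg_i.$$
The first integral on the right is the total decrease of $z_i$, so it is at most $2$. Also $q_i^2\le(J_B^{-1})_{ii}\,w^\top J_B^{-1}w$. Hence these terms sum to at most $\mathbb E[\,|B|\,w^\top J_B^{-1}w\,]$.

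*The term in $\zeta$.* We use the Brascamp–Lieb inequality [20]: if $\zeta$ has density $e^{-\Theta}$, $S\succ0$, and $\Theta-\frac12\zeta^\top S^{-1}\zeta$ is convex, then $\operatorname{Var}h\le\mathbb E[\nabla h^\top S\nabla h]$. With $S=I+\Sigma$,
$$\mathbb E\operatorname{Var}_\zeta Y\le\mathbb E\big[\|Vq\|^2+\|V^\top Vq\|^2\big]\le\mathbb E\big[w^\top J_B^{-1}w+\|Jq\|^2\big].$$

*Determinants.* Since $(J_B^{-1})_{jj}=\det J_{B\setminus j}/\det J_B$,
$$\det J_B\cdot w^\top J_B^{-1}w\le|B|\sum_{j\in B}w_j^2\det J_{B\setminus j}.$$
Let $j\in B$. The $j$-th entry of the row vector $J_{i,B}J_B^{-1}$ vanishes for $i\in B\setminus j$. For other $i$, Cramer's rule gives the value $\pm\det J_{B',B}/\det J_B$, where $B'=(B\setminus j)\cup i$. As $J$ is a Gram matrix, $(\det J_{B',B})^2\le\det J_{B'}\det J_B$. Therefore
$$\det J_B\cdot\|Jq\|^2\le|B|\sum_{j\in B}w_j^2\sum_{i\notin B\setminus j}\det J_{(B\setminus j)\cup i}.$$

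Together these estimates give
$$\mathbb EY^2\le\mathbb E\Big[|B|(|B|+1)\sum_{j\in B}w_j^2\,\frac{\omega(B\setminus j)}{\det J_B}\Big].$$
Insert the law of $z$ and let $\varepsilon\to0$. Since $k_B\le2^p$, dominated convergence yields (7) and (8). $\square$

To estimate $\bar k_B$, we need a fact about random subfamilies. Put $D_R=\det(I+\sum_{j\in R}v_jv_j^\top)$.

**Lemma 4.2.** *If $R$ contains each index independently with probability $1/4$, then $\mathbb ED_R^{-1/2}\lesssim D^{-1/2}$.*

*Proof.* Let $\theta=1/(8\eta)$. For $0\le s\le\eta$, convexity gives
$$\tfrac34+\tfrac14(1+s)^{-1/2}\le1-\frac s{16\eta}\le(1+\theta s)^{-1/2}.$$
For $M\succeq I$ we have $\det(M+av_jv_j^\top)=(1+as)\det M$, with $s=v_j^\top M^{-1}v_j\le\eta$. So replacing the random coefficients by $\theta$, one at a time, never decreases the expectation. The final value is $\det(I+\theta\Sigma)^{-1/2}\le\theta^{-d/2}D^{-1/2}$. $\square$

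**Lemma 4.3.** *Let $|B|\le d+1$, and let $z$ lie in the support of $\mu_B$.*

*(i) There is a set of points $\zeta$ within distance $1$ of $Vz$, of volume $\gtrsim D^{-1/2}$, on which $k_B(z,\zeta)\gtrsim1$.*

*(ii) $\bar k_B(z)\lesssim D^{-1/2}e^{-2\psi(Vz)}$.*

*Proof.* Put $\xi=\zeta-Vz$, so that $t_j=v_j^\top\xi$ and
$$k_B=e^{\xi^\top Vz-\Lambda(\xi)}\prod_{j\in B}\frac{e^{-z_jt_j}}{\cosh t_j}.$$

(i) Take the half-ellipsoid $\xi^\top(I+\Sigma)\xi\le1$, $\xi^\top Vz\ge0$. On it $\Lambda\le\frac12$ and $|t_j|\le1$, so $k_B\ge e^{-1/2-2|B|}$.

(ii) The product over $B$ is at most $2^{d+1}$. Testing the supremum in $\Gamma(\zeta)$ at $\xi/2$ gives
$$\xi^\top Vz\le2\Gamma(\zeta)+2\Lambda(\xi/2)-\tfrac34\|\xi\|^2.$$
By (4), $4\psi(\zeta)\ge2\psi(Vz)-\frac14\|\xi\|^2$. Hence
$$\bar k_B(z)\le2^{d+1}e^{-2\psi(Vz)}\int e^{-\|\xi\|^2/2}\prod_j\frac{\cosh^2(t_j/2)}{\cosh t_j}\,d\xi.$$
Using $\cosh t\ge1+t^2/2$ and $(1+s)(1+e^{-s})\ge2$ for $s\ge0$, we get
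$$\frac{\cosh^2(t/2)}{\cosh t}=\frac12+\frac1{2\cosh t}\le\frac34+\frac14e^{-t^2/2}.$$
Expanding the product bounds the integral by $(2\pi)^{d/2}\,\mathbb ED_R^{-1/2}$. Now apply Lemma 4.2. $\square$

### 4.2 The symmetric model

We now pass from fractional points to sign vectors. Fix an odd function $F$ on $\{\pm1\}^p$ and put
$$Q_i(\sigma)=\min\{e^{-\psi(V\sigma)},e^{-\psi(V\sigma^i)}\}\,(F(\sigma)-F(\sigma^i))^2.$$
Let $\Phi(z)$ be the set of sign vectors that agree with $z$ wherever $|z_j|=1$. For any function $Q$,
$$\int\sum_{\sigma\in\Phi(z)}Q(\sigma)\,d\mu_B(z)=2^{|B|}\,\mathbb E_0Q.\tag{9}$$

Call $z$ a *corner point* if all $|z_j|\ge1-1/d$. Under $\mu_B$ with $|B|\le d$, this event has probability at least $d^{-d}$ and is independent of the uniform vector $\operatorname{sgn}z$. On this event, $\|V(z-\operatorname{sgn}z)\|\le\sqrt\eta$.

**Lemma 4.4.** *There is an odd Lipschitz function $\hat F$ on $[-1,1]^p$ such that, for $|B|\le d+1$, $j\in B$ and $\mu_B$-almost every $z$,*
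$$(\partial_j\hat F(z))^2e^{-2\psi(Vz)}\lesssim\sum_{i\in B,\ i\ge j}\ \sum_{\sigma\in\Phi(z)}Q_i(\sigma).\tag{10}$$
*At corner points with at most $d$ fractional coordinates,*
$$(\hat F(z)-F(\operatorname{sgn}z))^2e^{-2\psi(Vz)}\lesssim\sum_{i}\sum_{\sigma\in\Phi(z)}Q_i(\sigma).\tag{11}$$
*At all points with at most $d+1$ fractional coordinates,*
$$e^{-2\psi(Vz)}\lesssim\sum_{\sigma\in\Phi(z)}e^{-\psi(V\sigma)}.\tag{12}$$

The restriction $i\ge j$ in (10) is what will remove the dependence on $p$.

*Proof.* Round $z$ in the order $1,\dots,p$. Let $e_j=\sum_{i<j}(\sigma_i-z_i)v_i$ be the error so far. Choose $\sigma_j=s\in\{\pm1\}$ with probability
$$\frac{1+sz_j}2\Big(1-\frac{(s-z_j)\,v_j^\top e_j}\eta\Big),$$
clipped to $[0,1]$. The two values sum to one before clipping, and hence also after it. Let $p_z(\sigma)$ be the resulting law and set $\hat F(z)=\sum_\sigma p_z(\sigma)F(\sigma)$. This function is Lipschitz, and it is odd because $p_{-z}(-\sigma)=p_z(\sigma)$.

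Coordinates equal to $\pm1$ are kept. At a fractional coordinate, any choice of positive probability satisfies $(s-z_j)v_j^\top e_j<\eta$. It therefore increases the squared error by at most $6\eta$.

Let $B$ be the fractional set of $z$, with $|B|\le d+1$. Call $\sigma\in\Phi(z)$ *near* if $\|V(\sigma-z)\|^2\le6(d+1)\eta$. Then $p_z$ is supported on near vectors. By (4), these satisfy $\psi(V\sigma)\le2\psi(Vz)+O(d\eta)$, which proves (12).

Lemma 2.1, applied to $\psi(V\sigma)$ with $\gamma=2\sqrt\eta$, joins two near vectors by at most $d+1$ flips while preserving a bound of this form. So near vectors $\sigma',\sigma''$ satisfy
$$(F(\sigma')-F(\sigma''))^2e^{-2\psi(Vz)}\lesssim\sum_{i:\ \sigma'_i\ne\sigma''_i}\ \sum_{\sigma\in\Phi(z)}Q_i(\sigma).\tag{13}$$
In the setting of (11), $\operatorname{sgn}z$ is near, so (11) follows.

For (10), take a point where all $p_z(\sigma)$ are differentiable along the face. We use three facts.

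- Each $p_z(\sigma)$ with $\sigma\in\Phi(z)$ is a product of $|B|$ factors in $[0,1]$ that are $O(d)$-Lipschitz in $z_j$. Thus $\sum_\sigma|\partial_jp_z(\sigma)|\lesssim1$.
- If $p_z(\sigma)=0$, then $\partial_jp_z(\sigma)=0$, since probabilities are nonnegative.
- The law of $(\sigma_1,\dots,\sigma_{j-1})$ does not depend on $z_j$. So $\partial_jp_z$ sums to zero over all vectors with a given prefix.

It follows that $|\partial_j\hat F(z)|\lesssim\max|F(\sigma')-F(\sigma'')|$, where the maximum is over near vectors that agree before $j$. Now (13) gives (10). $\square$

**Lemma 4.5.** $\mathbb E_0[F^2e^{-8\Psi(V\sigma)}]\lesssim\sum_i\mathbb E_0Q_i$.

*Proof.* Put $\omega_i=\sum_{R\ni i}\omega(R)$. Before applying Lemma 4.4, number the coordinates so that $\omega_1\ge\omega_2\ge\cdots$. By (6),
$$i\,\omega_i\le\sum_l\omega_l\le d(d+1)D.$$
Combining (8), Lemma 4.3(ii), (10) and (9) gives
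$$\sum_B\det J_B\int\hat F^2\bar k_B\,d\mu_B\lesssim D^{-1/2}\sum_B\sum_{j\in B}\omega(B\setminus j)\sum_{i\in B,\ i\ge j}\mathbb E_0Q_i.$$
For fixed $i$, the terms with $j=i$ have total weight at most $(d+1)D$. Those with $j<i$ have total weight at most $i\,\omega_i$. Therefore
$$\sum_B\det J_B\int\hat F^2\bar k_B\,d\mu_B\lesssim D^{1/2}\sum_i\mathbb E_0Q_i.\tag{14}$$

Let $z$ be a corner point with fractional set $B$, $|B|\le d$, and let $\sigma=\operatorname{sgn}z$. Lemma 4.3(i) and (4) give $\bar k_B(z)\gtrsim D^{-1/2}e^{-8\Psi(V\sigma)}$. Also $e^{-8\Psi(V\sigma)}\lesssim e^{-2\psi(Vz)}$ by (4). With (11), we obtain
$$F(\sigma)^2e^{-8\Psi(V\sigma)}\lesssim D^{1/2}\hat F(z)^2\bar k_B(z)+\sum_i\sum_{\sigma'\in\Phi(z)}Q_i(\sigma').$$
Integrate over the corner points against $\mu_B$, and average over $B$ with weights $\det J_B/D$. The claim follows from (9) and (14). $\square$

The weight on the left of Lemma 4.5 is smaller than that of $\nu$ in the tails. The next lemma shows that linear functions are hardly affected by these tails.

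**Lemma 4.6.** *For $\ell(\sigma)=\alpha^\top\sigma$, we have $\mathbb E_\nu[\ell^2e^{\Psi(V\sigma)/16}]\lesssim\|\alpha\|^2$.*

*Proof.* For $u\in\mathbb R^d$, let $\mathcal N_u$ be the event $\|V\sigma-u\|\le1$. Integrate (7) over the ball $\|\zeta-u\|\le3\sqrt\eta$, whose volume is $\lesssim1$. Keep only the corner points with $\operatorname{sgn}z\in\mathcal N_u$. For these, the set in Lemma 4.3(i) lies inside the ball. By (6), we obtain
$$\mathbb P_0(\mathcal N_u)\lesssim D^{-1/2}\quad\text{for every }u.$$
The same bound holds for any subfamily $R$ of the vectors, with $D_R$ in place of $D$.

Apply Lemma 4.2 to two classes of a uniformly random four-coloring of $[p]$, and then enlarge one class. This yields a partition $[p]=R_1\cup R_2$ with $D_{R_1},D_{R_2}\gtrsim D$. If $Y\ge0$ depends on the signs in only one part, conditioning on that part gives
$$\mathbb E_0[Y\mathbf 1_{\mathcal N_u}]\lesssim D^{-1/2}\,\mathbb E_0Y.$$
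Split $\ell$ and $V\sigma$ along the partition. The fourth-moment bound for random signs and the Cauchy–Schwarz inequality give, respectively,
$$\mathbb E_0[\ell^4\mathbf 1_{\mathcal N_u}]\lesssim D^{-1/2}\|\alpha\|^4,\qquad\mathbb E_0[e^{\xi^\top V\sigma/2}\mathbf 1_{\mathcal N_u}]\lesssim D^{-1/2}e^{\Lambda(\xi)/2}.$$
On $\mathcal N_u$ we have $\xi^\top V\sigma\ge\xi^\top u-\frac12\|\xi\|^2-\frac12$. Optimizing over $\xi$ gives $\mathbb P_0(\mathcal N_u)\lesssim D^{-1/2}e^{-\Gamma(u)/2}$. By Cauchy–Schwarz again,
$$\mathbb E_0[\ell^2\mathbf 1_{\mathcal N_u}]\lesssim\|\alpha\|^2D^{-1/2}e^{-\Gamma(u)/4}.$$

On $\mathcal N_u$, (4) bounds $-\psi(V\sigma)+\Psi(V\sigma)/16$ by $-\psi(u)/2+\Psi(u)/8+1$. Integrating over $u$, and using $\Psi(32u)\ge32\Psi(u)$, we get
$$\mathbb E_0[\ell^2e^{-\psi(V\sigma)+\Psi(V\sigma)/16}]\lesssim\|\alpha\|^2D^{-1/2}\int e^{-\Psi/8}\lesssim\|\alpha\|^2D^{-1/2}\int e^{-4\Psi}.$$
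Finally, (7), Lemma 4.3(ii), (12) and (9) give
$$\int e^{-4\Psi}=\sum_B\det J_B\int\bar k_B\,d\mu_B\lesssim D^{1/2}\,\mathbb E_0e^{-\psi(V\sigma)}.$$
Dividing by $\mathbb E_0e^{-\psi(V\sigma)}$ completes the proof. $\square$

Define
$$\mathcal D_\nu(F)=\sum_{i,\sigma}\min\{\nu(\sigma),\nu(\sigma^i)\}(F(\sigma)-F(\sigma^i))^2=\frac{\sum_i\mathbb E_0Q_i}{\mathbb E_0e^{-\psi(V\sigma)}}.$$

**Proposition 4.1.** *There is $K_0\lesssim1$, depending only on $d$ and $\eta$, such that every odd $F$ and every $\ell=\alpha^\top\sigma$ satisfy*
$$(\mathbb E_\nu[F\ell])^2\le\|\alpha\|^2\big(K_0\mathcal D_\nu(F)+\tfrac12\mathbb E_\nu F^2\big).$$

*Proof.* Put $Z=e^{-\Psi(V\sigma)/16}$, and let $K_1$ be the constant in Lemma 4.6. By Cauchy–Schwarz, $(\mathbb E_\nu[F\ell])^2\le\|\alpha\|^2\,\mathbb E_\nu[K_1ZF^2]$. Distinguishing whether $2K_1Z\le1$ shows that
$$K_1Z\le\tfrac12+K_1(2K_1)^{127}Z^{128}.$$
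Since $Z^{128}=e^{-8\Psi(V\sigma)}$ and $\psi\ge0$, Lemma 4.5 gives $\mathbb E_\nu[Z^{128}F^2]\lesssim\mathcal D_\nu(F)$. $\square$

### 4.3 Convergence of sampled BCD

We return to $\pi$ and take $K_0$ from Proposition 4.1 with $\eta=\max\{1,4\beta\rho\Delta^2\}$. The next lemma does not use the feasibility of (1).

**Lemma 4.7.** *Every $f:\mathcal X\to\mathbb R$ satisfies*
$$\sum_j\operatorname{Var}_\pi(\mathbb E_\pi[f\mid x_j])\le8K_0\,\mathcal E(f)+\tfrac12\operatorname{Var}_\pi f.$$

*Proof.* Draw $x$ and $y$ independently from $\pi$. Let $x(\sigma)$ have block $x_j$ if $\sigma_j=1$ and block $y_j$ otherwise. Given $(x,y)$, draw $\sigma$ from
$$\nu(\sigma)\propto\pi(x(\sigma))\,\pi(x(-\sigma)).$$
This resamples the pair within its orbit under block exchanges. Hence $(x(\sigma),x(-\sigma))$ again has law $\pi\otimes\pi$.

The linear terms of $L(x(\sigma))+L(x(-\sigma))$ do not depend on $\sigma$. Identify the span of the block moves with $\mathbb R^d$, and put $r=A(x+y)/2-b$ and $\tau=4\sqrt{\beta\rho}$. Then $\nu$ is the symmetric model with
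$$v_j=\frac\tau2A_j(x_j-y_j),\qquad\psi(u)=\frac{\beta\rho}2\Big(\|(r+u/\tau)_+\|^2+\|(r-u/\tau)_+\|^2-2\|r_+\|^2\Big).$$
Indeed, $\|v_j\|^2\le\eta$, and $\psi$ is even, convex and $\frac18$-smooth.

Let $f_j=\mathbb E_\pi[f\mid x_j]$ and $s=\sum_j\operatorname{Var}_\pi f_j$, so that $s=\operatorname{Cov}_\pi(f,\sum_jf_j)$. Choose
$$F(\sigma)=f(x(\sigma))-f(x(-\sigma)),\qquad\alpha_j=f_j(x_j)-f_j(y_j).$$
Averaging over $(x,y)$ gives
$$\mathbb E\,\mathbb E_\nu[F\ell]=2s,\qquad\mathbb E\|\alpha\|^2=2s,\qquad\mathbb E\,\mathbb E_\nu F^2=2\operatorname{Var}_\pi f.$$

Let $(x',y')$ be $(x,y)$ with block $i$ exchanged. The $i$-th term of $\mathbb E\,\mathcal D_\nu(F)$ is
$$\sum_{x,y}\min\{\pi(x)\pi(y),\pi(x')\pi(y')\}\,\big(f(x)-f(x')-f(y)+f(y')\big)^2.$$
It is unchanged if $f$ is replaced by $f-P_if$, so it is at most $16\,\mathbb E_\pi(f-P_if)^2$. Proposition 4.1 and Cauchy–Schwarz now give
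$$2s\le\sqrt{2s}\,\big(16K_0\,\mathcal E(f)+\operatorname{Var}_\pi f\big)^{1/2},$$
which is the claim. $\square$

We can now prove the main result.

**Theorem 4.1 (Convergence).** *There is an absolute constant $C$ such that, with $K$ as in (3),*
$$\operatorname{Var}_\pi f\le K\,\mathcal E(f)\quad\text{for all }f:\mathcal X\to\mathbb R.$$
*Consequently, random single-block sampling has spectral gap at least $1/(Kp)$. The output of Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$ once $T\ge Kp^2(\beta\rho p^2\Delta^2+2\log(1/\varepsilon))$.*

*Proof.* Fixing some of the blocks gives a distribution of the same form with a shifted $b$. So Lemma 4.7 holds for all these conditional distributions, with the same $K_0$.

Let $K^*$ be the largest of their optimal constants in the inequality $\operatorname{Var}\le K\mathcal E$, including that of $\pi$. It is finite, because there are finitely many distributions and each has full support on a finite product. For each of them, the right side of Lemma 4.7 is at most $8K_0+K^*/2$ times its own form $\mathcal E$.

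Reveal the blocks of $x\sim\pi$ in a uniformly random order. Then $\operatorname{Var}_\pi f$ is the sum of the expected squared increments of the conditional mean of $f$. Consider the step at which $k$ blocks are still hidden. The next block is uniform among them, so this step contributes at most $(8K_0+K^*/2)/k$ times the expected conditional form. Each block is hidden with probability $k/p$, so that expectation equals $(k/p)\mathcal E(f)$.

Summing over $k=1,\dots,p$ gives $\operatorname{Var}_\pi f\le(8K_0+K^*/2)\mathcal E(f)$. The same argument applies to each conditional distribution. Thus $K^*\le8K_0+K^*/2$, and so $K^*\le16K_0$. This has the form (3). The last assertion is Lemma 3.1. $\square$

**Remark.** Theorem 2.1 and the variance inequality use only two properties of $L$. Its costs are separable over the blocks, and its penalty is a convex $\rho$-smooth function of $Ax$. They therefore also hold for equality constraints and for the classical shifted AL function.

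The exponent in (3) is optimal up to a constant once $\beta\rho\Delta^2$ exceeds a large multiple of $\log2d$.

**Proposition 4.2.** *In Example 2.1 with $c=0$, every valid constant $K$ satisfies $K\ge4^{-(d+1)}e^{\beta\rho d\Delta^2/16}$.*

*Proof.* Let $Z=\sum_xe^{-\beta L(x)}$ and $f=\operatorname{sgn}(2k-p)$. By symmetry $f$ has mean zero, so $\operatorname{Var}_\pi f\ge2/Z$. There are $p2^{p-1}$ pairs of points that differ in one block. If $f$ changes across such a pair, then one of its points has $k(p-k)=\lfloor p^2/4\rfloor$. The pair then contributes at most $4e^{-\beta\rho d\Delta^2/16}/Z$ to $\mathcal E(f)$. The claim follows from $p2^p\le4^{d+1}$. $\square$

## 5 Applications

### 5.1 Global solution of $n$-fold programs

For arbitrary real data, the entropy of $\pi$ is at most $\log|\mathcal X|$, which gives $\mathbb E_\pi L\le\min L+\beta^{-1}\log|\mathcal X|$. If the block sizes, $d$, $\Delta$ and $\rho$ are bounded, any fixed error per block is therefore reached with constant probability in $O(p^4)$ sweeps. The example in the introduction shows that BCD has no such guarantee.

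With integral data we obtain exact solutions. Put
$$N=\sum_j|\mathcal X_j|,\qquad G=(2m\lceil\Delta\rceil+1)^m,\qquad W=\max_j\max_{x_j,y_j\in\mathcal X_j}c_j^\top(x_j-y_j).$$

**Corollary 5.1.** *Let $A$, $b$ and $c$ be integral.*

*(i) Suppose that $L$ takes values in $\delta\mathbb Z$, and let $\beta=(G\log N+3)/\delta$. After $N^\gamma$ sweeps, Algorithm 1 returns a global minimizer of $L$ with probability at least $3/4$. The exponent $\gamma$ depends only on $m$, $\Delta$ and $\rho/\delta$.*

*(ii) For $\lambda=0$ and $\rho=2GW+2$, one can take $\delta=1$, and every global minimizer of $L$ solves (1).*

*Proof.* We use the Graver bound of [5, Lemma 2]. Let an integer matrix have $m$ rows and entries of absolute value at most $\lceil\Delta\rceil$. Then every integer vector in its kernel is a sign-compatible sum of integer kernel vectors of $\ell_1$-norm at most $G$.

Given $x,y\in\mathcal X$, let $M$ have columns $A_j(y_j-x_j)$. Decompose the kernel vector $(\mathbf 1,M\mathbf 1)$ of $(M\ \ {-I})$ in this way. The summands define points $x^{(1)},x^{(2)},\dots$, each obtained from $x$ by copying at most $G$ blocks of $y$. Increments of a univariate convex function are superadditive over steps of the same sign. Hence
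$$\sum_l\big(h(x^{(l)})-h(x)\big)\le h(y)-h(x)\tag{15}$$
both for $h=L$ and for $h(x)=\|(Ax-b)_+\|^2$.

(i) Let $y$ be a global minimizer. By (15), every nonminimizer can be improved by at least $\delta$ by changing at most $G$ blocks. Each point is obtained in this way from at most $N^G$ others. So the nonminimizers have total probability at most $N^Ge^{-\beta\delta}<1/8$. Apply Theorem 4.1 with $\varepsilon=1/8$. For this $\beta$, the constant $K$ is a power of $N$ of the stated kind.

(ii) Let $x$ be infeasible and $y$ feasible. By (15), changing at most $G$ blocks of $x$ lowers the squared violation by at least one. This lowers $L$ by at least $\rho/2-GW=1$. So every minimizer of $L$ is feasible, and $L=c^\top x$ on feasible points. $\square$

Independent repetition makes the failure probability exponentially small. For rational multipliers and bounded $\rho/\delta$, part (i) thus supplies the global minimizer assumed in [1]. For 0-1 $n$-fold programs with bounded block length, $m$, $A$ and $c$, part (ii) takes time polynomial in $p$. Specialized algorithms such as [5] are much faster. The point here is that no move of more than one block is needed.

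### 5.2 Ising models with a negative interaction of low rank

**Corollary 5.2.** *Let $M\succeq0$ have rank $d\ge1$ and diagonal entries at most $\eta$. For every $h\in\mathbb R^p$, the Glauber dynamics of*
$$\pi(\sigma)\propto\exp\big(h^\top\sigma-\tfrac12\sigma^\top M\sigma\big),\qquad\sigma\in\{\pm1\}^p,$$
*has spectral gap at least $p^{-1}\exp(-Cd(\log2d+\eta))$, with $C$ absolute.*

*Proof.* Write $M=A^\top A$, where $A$ has $d$ rows. Apply the remark after Theorem 4.1 with $\beta=\rho=1$ and $\Delta^2\le4\eta$. $\square$

For fixed $d$ and $\eta$, the gap has the optimal order $1/p$, although the eigenvalues of $M$ may grow linearly in $p$. In this regime the time bound of [10] is exponential in $p$, and [13] does not apply even when $d=1$.

## 6 Conclusion

A blockwise optimal solution of the AL function can have an error proportional to the number of blocks, but its depth is only $O(d\rho\Delta^2)$. The same quantity governs the relaxation time of single-block sampling at low temperature, uniformly in the costs and multipliers. Both bounds are sharp up to absolute constants, the second one in its exponent. We have not optimized $C$, and the proof gives a large value. It remains open whether the term $d\log2d$ can be reduced to $O(d)$, and whether $O(\log p)$ sweeps suffice for mixing when $d$ and $\beta\rho\Delta^2$ are fixed.
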